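# Attaining the minimum sample size of a randomized trial via linear adjustment for a prognostic score

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial should enroll no more subjects than its error guarantees require. Linear adjustment for a prognostic score learned from historical data is known to minimize asymptotic variance among regular estimators, provided the treatment effect is constant and the prognostic model is consistent. That guarantee concerns one randomization scheme, fixed error rates and vanishing effects. Here we prove a non-asymptotic guarantee without these restrictions. For a bounded outcome and a convex set of plausible alternatives, we determine the smallest sample size at which any trial, however adaptive, has type-I error at most $\alpha$ and power at least $1-\beta$. It is $(z_\alpha+z_\beta)^2/(2K)$, where $K$ is the value of a concave optimization problem, up to a relative error $O(N^{-1/3}\log N)$ in an explicit effective size $N$. The error bound is uniform over both error rates, the effect size, the covariate space and the set of alternatives. Independent randomization with linear adjustment for a single score attains this size. The optimal score need not be the conditional mean of the outcome, even under a constant effect. For small effects we recover the optimality of the conditional mean, now with finite-sample type-I error control and at all error rates.

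## 1 Introduction

The purpose of a confirmatory trial is to decide whether a treatment works while keeping the chances of both kinds of error low. Every additional subject adds cost and delay, and is exposed to an uncertain therapy. It is therefore natural to ask how small a trial with given error guarantees can be.

Historical data can help, because they show how outcomes depend on baseline covariates. Schuler et al. [1] proposed to fit a prognostic model to historical controls and to adjust linearly for its predictions. Their main theorem states that this has the least asymptotic variance among regular, asymptotically linear estimators if the effect is constant and the model is consistent. They interpret the theorem, informally, as saying that no other trial design with type-I error control is more powerful. A variance bound supports this interpretation only in a limit where the error rates are fixed and the effect shrinks to zero.

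Here, we prove a precise version of that interpretation. We compare prognostic adjustment with every valid test under every assignment rule, and we measure performance by the required number of subjects. The historical data enter through the set of alternatives that they leave plausible. This set may allow heterogeneous effects, an inaccurate model or a shift in the population.

Later work has extended [1] to efficient estimators that do not need a constant effect [2] and to generalized linear models [3]. Armstrong [4] showed that, in the local limit, no adaptive design improves on Hahn's bound [5] at the best allocation. Li and Simchi-Levi [6] gave a related finite-sample variance bound for locally unbiased estimators. Finite-sample tests are best understood for the mean of one bounded variable [7, 8, 9]. The result closest in spirit to ours is that of Ming et al. [9], whose interval is efficient in the Gaussian, moderate-deviation and large-deviation limits. That problem has no covariates and no choice of design. For treatment effects, Sandoval et al. [10] give finite-sample intervals of optimal order. Sequential comparisons with covariates have been studied at vanishing error probabilities, in parametric models [11] or with asymptotic error control [12]. For convex hypotheses in several other observation schemes, sample sizes are known up to a constant factor [13], and adaptivity is known not to improve the Stein exponent [14].

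Our contributions are three. First, we give matching non-asymptotic upper and lower bounds on the minimum sample size over all trials, with the sharp constant. To our knowledge no earlier result does so uniformly over error rates, effect sizes and alternatives. Second, under simple randomization and a stringent significance level, we show that adjustment for one score remains optimal however high the required power. Third, we show that a consistent prognostic model suffices to match a planner who knows the true distribution. This includes the power form of the theorem in [1], without its compact-support, bounded-model and sample-growth conditions.

## 2 Setting and Notation

Subjects $(X_i,Y_{0,i},Y_{1,i})$ are drawn independently from a law $P$. Covariates take values in an arbitrary measurable space. Outcomes lie in $[0,1]$, except in Theorem 5. Some restriction on the tails is necessary for finite-sample inference about a mean [15]. We write $P_w$ for the law of $(X,Y_w)$, $\mu_w(X)=\mathbb E[Y_w|X]$ and $\tau(P)=\mathbb E[Y_1-Y_0]$. The observed outcome is $Y_i=Y_{W_i,i}$.

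Fix a closed interval $I\subseteq[0,1]$ of permitted treatment probabilities, with midpoint $\bar p\in(0,1)$. A *trial* of size $n$ assigns $W_i=1$ with a probability in $I$. This probability may depend on all of $X_1,\dots,X_n$, on earlier assignments and outcomes, and on an independent random seed. The trial ends with a test based on everything observed.

The choice $I=\{p\}$ is simple randomization. The choice $I=[0,1]$ allows blocking, matching, rerandomization and response-adaptive assignment. A trial that can stop early counts at its maximum size. For any treatment probability $p$ we put $p_1=p$ and $p_0=1-p$.

The null hypothesis is $\tau\le t$ for a margin $t\in(-1,1)$. We take $\alpha,\beta\in(0,1/4]$ and write $z_\gamma=\Phi^{-1}(1-\gamma)$. A trial is *valid* if it rejects with probability at most $\alpha$ under every null law, whether or not that law resembles the historical data.

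We condition on the historical data and summarize them by a convex set $\mathcal A$ of alternatives. We assume that the covariate laws in $\mathcal A$ have densities with respect to a common $\sigma$-finite measure, and that
$$\Delta=\inf_{P\in\mathcal A}\tau(P)-t>0 .$$
For example, a bound on the mean-squared prediction error of a prognostic model $m$ is a convex restriction. So is a bound on the total variation distance from a fitted law. A trial is *adequate* if it is valid and has power at least $1-\beta$ at every $P\in\mathcal A$. Let $n^*$ be the smallest size of an adequate trial.

Finally, let
$$\nu^2=\inf_{\pi(\cdot)\in I}\left\{\mathbb V[\mu_1(X)-\mu_0(X)]+\mathbb E\left[\frac{\mathbb V[Y_1|X]}{\pi_1(X)}+\frac{\mathbb V[Y_0|X]}{\pi_0(X)}\right]\right\}$$
be the semiparametric efficiency bound at $P$. Positive constants $c,C$ depend only on $t$ and $I$, and may change from line to line.

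## 3 Prognostic Covariate Adjustment

We randomize subjects independently with probability $\pi(X)\in I$, bounded away from 0 and 1. Given a bounded score $h(X)$, each subject contributes the linearly adjusted contrast
$$Z=\left(\frac{W}{\pi_1(X)}-\frac{1-W}{\pi_0(X)}\right)\big(Y-h(X)\big).$$
Its mean is $\tau$ for every score. Its variance is at least $\nu^2$ and is minimized at $h^*=\pi_0\mu_1+\pi_1\mu_0$. For constant $\pi$ and a suitable affine function $h$ of $m$, $Z-\tau$ is the influence function of the regression estimator in [1].

A *plan* is a choice of $\pi$, $h$ and $\lambda\ge0$ such that
$$L=1+\lambda(Z-t)$$
is nonnegative for all possible values of $(X,W,Y)$. A *prognostic-adjusted trial* follows a plan and rejects when
$$\sum_{i=1}^n\log L_i\ge a^2/2. \tag{1}$$
To interpret (1), take $\lambda=a/\sqrt{n\mathbb V[Z]}$ and expand the logarithm to second order. For small effects the result is the usual adjusted $z$-test with critical value $a$. Statistics of this form come from testing by betting [16], where regression-adjusted versions are also used [17].

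Define
$$a(\alpha,\eta)=\begin{cases}z_\alpha+35\eta,&\eta\le0.02,\\ \sqrt{2\log(1/\alpha)},&0.02<\eta\le\infty.\end{cases}$$

**Theorem 1.** *If a plan satisfies $\sup|L-1|\le\eta$, then the test (1) with $a=a(\alpha,\eta)$ is valid at every sample size.*

This is Lemma A.1 in the appendix, since $\mathbb E[L]\le1$ under the null. Nothing is assumed about the quality of the score.

### 3.1 Statistical Properties

#### 3.1.1 Optimality Among All Valid Trials

Define
$$K(P)=\sup_{\text{plans}}\mathbb E_P[\log L],\qquad K=\inf_{P\in\mathcal A}K(P),\qquad n_0=\frac{(z_\alpha+z_\beta)^2}{2K},\qquad N=\frac{n_0\Delta}{z_\beta^2}.$$
The supremum is a concave problem after a change of variables (Lemma A.4). The plan $\pi=\bar p$, $h=1/2$, $\lambda=c\Delta$ shows that $K>0$. Our main result is the following.

**Theorem 2.** *There are constants $C$ and $N_0$, depending only on $t$ and $I$, for which the following holds. Suppose $N\ge N_0$, and put $\epsilon=CN^{-1/3}\log N$.*

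1. *Every adequate trial has at least $(1-\epsilon)n_0$ subjects.*
2. *For every $n\ge(1+\epsilon)n_0$ there is an adequate prognostic-adjusted trial of size $n$.*

The proof is given in the appendix. Neither a constant effect nor a consistent model is required. Once the plan is chosen well, no other analysis or assignment rule can save more than a fraction of about $2\epsilon$ of the subjects.

The quantity $N$ is large in the usual large-sample settings. Lemma A.6 gives
$$N\ge c\,(z_\alpha/z_\beta)^2\qquad\text{and}\qquad N\ge c\,\nu\sqrt{n_0}/z_\beta , \tag{2}$$
where $\nu$ is evaluated at any $P\in\mathcal A$ with effect $t+\Delta$. At fixed power and with $\nu$ bounded below, $\epsilon\to0$ whenever $n_0\to\infty$. This may happen because the effect is small (Pitman's limit), because $\alpha$ is small (Bahadur's limit), or through any combination of the two.

#### 3.1.2 Optimality at Arbitrarily High Power

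If $\beta$ is exponentially small in the sample size, $N$ stays bounded and the formula for $n_0$ can fail (Section 4). Under simple randomization, adjustment for one score is nevertheless still optimal.

**Theorem 3.** *Let $I=\{p\}$. There is $\alpha_0>0$, depending only on $t$ and $p$, with the following property. For all $\alpha\le\alpha_0$, all $\beta\in(0,1/4]$ and all $\mathcal A$, there is an adequate prognostic-adjusted trial of size*
$$\left\lceil\left(1+(\log(1/\alpha))^{-1/4}\right)n^*\right\rceil .$$

#### 3.1.3 Optimality With a Learned Prognostic Model

We next compare with a planner who knows the true law. Put
$$\operatorname{dist}(P,P')=\max_w\sup_f\left|\int f\,d(P_w-P'_w)\right|,$$
where $f(x,y)$ ranges over measurable functions that are bounded by 1 and 1-Lipschitz in $y$.

**Theorem 4.** *Let $P\in\mathcal A$ have effect $t+\Delta$ and $\nu>0$. If $\operatorname{dist}(P,P')\le r$ for all $P'\in\mathcal A$, then*
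$$K\ge\left(1-C(r/\nu^2)^{1/5}\right)K(P).$$

The loss does not depend on $\Delta$, so the model does not have to be accurate on the scale of the effect. Suppose a fitted law is consistent in this distance, at any rate. Let $\mathcal A$ consist of the dominated laws within $r/2$ of it whose effect is at least the target $t+\Delta$. With probability tending to one, $\mathcal A$ contains $P$. By Theorems 2 and 4, the resulting trial is then within a factor arbitrarily close to one of the smallest trial tailored to $P$, once $r$ is small and $N$ is large. If $Y_1=Y_0+\tau$, representative historical controls supply both arms of the fitted law. Otherwise the treated arm can be fitted from a pilot study.

For small effects it is enough to learn conditional means, and the outcome may be unbounded. Fix a law $P$ with real outcomes of finite variance. Choose $\Psi\ge0$ with $\Psi(y)/y^2\to\infty$ and a finite $B_\Psi>\max_w\mathbb E_P[\Psi(|Y_w|)]$. Such a choice always exists, by de la Vallée Poussin's theorem. In the next result, the null consists of the laws with $\tau\le t$ and $\max_w\mathbb E[\Psi(|Y_w|)]\le B_\Psi$.

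**Theorem 5.** *Let $I=\{p\}$, $\mathcal A=\{P\}$ and $\nu>0$. Consider any sequence of $(\Delta,\alpha,\beta)$ with $\Delta\to0$, and put $t=\tau(P)-\Delta$. Then*
$$n^*=(1+o(1))\,\frac{(z_\alpha+z_\beta)^2\nu^2}{\Delta^2}.$$
*This size is attained by (1), after clipping outcomes and scores, using any scores $h\to h^*$ in $L_2(P)$ and any planning values $\hat\nu\to\nu$. In particular, if the effect is constant and $m\to\mu_0$ in $L_2(P)$, one may use $h=m+(1-p)t$.*

## 4 Examples

Our first example shows that the condition on $N$ in Theorem 2 cannot be dropped. Take $t=0$, $1/2\in I$, and the single alternative $Y_1=(1+\Delta)/2$, $Y_0=(1-\Delta)/2$. Every plan has $\lambda\le1$, so Jensen's inequality gives $K\le\log(1+\Delta)$. The plan $\pi=h=1/2$, $\lambda=1$ has $L=1+\Delta$ almost surely. Hence $K=\log(1+\Delta)$ and $n^*\le\lceil\log(1/\alpha)/K\rceil$.

Now let $\alpha,\beta\to0$ with $\zeta=(z_\alpha+z_\beta)/z_\beta>1$ fixed. Then $N\in[\zeta^2/2,\zeta^2]$ and $\limsup n^*/n_0\le(1-1/\zeta)^2$. The relative error of the formula can therefore be of order $N^{-1/2}$ in arbitrarily large trials.

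Our second example shows that a perfect model of the conditional mean need not give the best score. Take $t=0$ and $I=\{1/2\}$. Let $X=\pm1$ with equal probability and
$$Y_w=\tfrac12+(w-\tfrac12)\tau+XV,$$
where $V$ is independent of $X$ and equals $1/5$ with probability $1/3$ and $-1/10$ otherwise. The effect is constant and so is $\mu_0$. Any score built from $\mu_0$ is therefore constant, and by symmetry and concavity the best constant is $1/2$.

Suppose this score attained $K(P)$. For small $\tau>0$, Lemma A.6 would give $\sup|L-1|<1/2$. The equality case of Lemma A.5 would then give
$$\mathbb E\big[(1+\lambda\tau+2\lambda V)^{-1}\big]=\mathbb E\big[(1+\lambda\tau-2\lambda V)^{-1}\big]$$
with $\lambda>0$. Expanding in powers of $V$ shows this is false, since $\mathbb E[V]=0$ and all higher odd moments are positive. A covariate that predicts only skewness thus strictly increases the attainable value of $\mathbb E[\log L]$.

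## 5 Discussion

Our results show that one linearly adjusted score is enough to reach the minimum sample size, to first order, well beyond the setting of asymptotic variance comparisons. The usual power calculation keeps its form, with $K$ in place of $\Delta^2/(2\nu^2)$. What changes is the target of learning. Conditional means suffice for small effects under simple randomization, while larger effects call for a model of the conditional distribution.

These guarantees are for the test (1). The least-squares Wald test has only asymptotic validity. Our constants are not optimized, so the bounds are not a practical calculator for small trials. The best exponent of $N$ in Theorem 2 lies between $1/3$ and $1/2$. We have not addressed expected enrollment under sequential monitoring, or whether adaptive assignment helps in the regime of Theorem 3.

## References

1. A. Schuler, D. Walsh, D. Hall, J. Walsh, C. Fisher. Increasing the efficiency of randomized trial estimates via linear adjustment for a prognostic score. arXiv:2012.09935.
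2. L. Liao, E. Højbjerre-Frandsen, A. Hubbard, A. Schuler. Prognostic adjustment with efficient estimators to unbiasedly leverage historical data in randomized trials. *Int. J. Biostat.*, 2025.
3. E. Højbjerre-Frandsen, M. van der Laan, A. Schuler. Powering RCTs for marginal effects with GLMs using prognostic score adjustment. Preprint, 2025.
4. T. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
5. J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.
6. J. Li, D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
7. J. Romano, M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.
8. D. Martinez-Taboada, A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
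9. J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
10. R. Sandoval, S. Balakrishnan, A. Feller, M. Jordan, I. Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
11. M. Kato, K. Ariu. The role of contextual information in best arm identification. arXiv:2106.14077.
12. B. Cho, N. Kallus. Exploration in the limit. arXiv:2601.00084.
13. A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 2015.
14. B. Bergh, N. Datta, R. Salzmann. Composite classical and quantum channel discrimination. arXiv:2303.02016.
15. R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
16. I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.
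17. I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.*, 2024.
18. V. Korolev, I. Shevtsova. An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scand. Actuar. J.*, 2012.
19. E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.
20. J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
21. P. Grünwald, R. de Heide, W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.
22. M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
23. W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.
24. I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

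## A Mathematical Results

Let $g(x)=e^{-x}-1+x$. Taylor's theorem and the inequality $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$ give
$$\tfrac12e^{-|x|}x^2\le g(x)\le\tfrac12e^{|x|}x^2,\qquad g(x)\ge\frac{x^2}{2+M}\quad(x\le M,\ M\ge0). \tag{3}$$
Write $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. Since $3\phi(z+3)\le\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$,
$$0.67\le z_\gamma\le\sqrt{2\log(1/\gamma)}\le z_\gamma+3\qquad(\gamma\le1/4).$$
In Lemmas A.1–A.3 the constants are absolute and the outcomes need not be bounded.

**Lemma A.1 (Level).** *Let $L_i\ge0$ be IID with mean at most 1 and $|L_i-1|\le\eta$. Let $\gamma\le1/4$, $a=a(\gamma,\eta)$ and $S=\sum_{i\le n}\log L_i$. Then $\Pr(S\ge a^2/2)\le\gamma$.*

*Proof.* For $\eta>0.02$ this is Markov's inequality. Let $\eta\le0.02$ and $y=a^2/2$. Replacing $L$ by a convex combination of $L$ and $1+\eta$, we may assume $\mathbb E[L]=1$. Let $R$ be the law obtained by weighting each observation by $L$, so that
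$$\Pr(S\ge y)=\mathbb E_R[e^{-S};S\ge y].$$

Put $\xi=\log L$, so that $|\xi|\le b:=1.03\eta$. As $\mathbb E_R[e^{-\xi}]=1$, we have $\mathbb E_R[\xi]=\mathbb E_R[g(\xi)]\le\mathbb E_R[\xi^2]\le b^2$. Let $\mu$ and $\sigma^2$ be the mean and variance of $S$ under $R$. By (3),
$$2\mu e^{-2b}\le\sigma^2\le2\mu e^{2b}.$$

Suppose $\mu\le0.004$. Since $\mathbb E_R[g(S)]=\mu$, the probability is at most $e^{-y}\mu/g(y)$. This is at most $\bar\Phi(a)\le\gamma$, because for $a\ge0.67$,
$$g(y)\,e^y\,\bar\Phi(a)\ge\frac{a^4}{8+2a^2}\cdot\frac{a}{\sqrt{2\pi}(1+a^2)}\ge0.004 .$$

Otherwise $\sigma\ge0.087$. The Berry–Esseen inequality for IID sums holds with constant $1/2$ [18]. The Kolmogorov distance between the $R$-law of $S$ and $\mathcal N(\mu,\sigma^2)$ is thus at most $(b+b^2)/(2\sigma)$. Changing the variance to $2\mu$ adds at most $b/4$, so the total is at most $6.5\eta$.

The function $e^{-x}\mathbf 1\{x\ge y\}$ has total variation $2e^{-y}$. Its mean under $\mathcal N(\mu,2\mu)$ is $\bar\Phi((y+\mu)/\sqrt{2\mu})\le\bar\Phi(a)$. Therefore
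$$\Pr(S\ge y)\le\bar\Phi(a)+13\eta e^{-y}\le\bar\Phi(a)+35\eta\,\phi(a)\le\bar\Phi(a-35\eta)=\gamma.\qquad\square$$

**Lemma A.2 (Power).** *Let $L_i\ge0$ be IID with $\mathbb E[\log L]\ge k>0$ and $|L-1|\le\eta<\infty$. Write $s=\sqrt{2nk}=a+b$ with $a,b>0$. Put $\rho=a/s$ and $\xi=\log(1+\rho(L-1))$. Then $\Pr(\sum_i\xi_i<a^2/2)\le\beta$ in each of the following cases:*

*(i) $\eta\le0.005$ and $b\ge(1+C\eta)z_\beta$;*

*(ii) $\min(a,b)^2\ge2(2+M)\log(1/\beta)$, where $M=\log(1+\eta)$.*

*Proof.* In each case we find $r>0$ with $\mathbb E[e^{-r\xi}]\le1-r\rho k$. Then $F=e^{r(\rho k-\xi)}$ has mean at most 1, and the event in question is $\sum_i\log F_i>rab/2$.

(i) Let $q=(1-\eta)^2/(1+\eta)^2$. Strong concavity of the logarithm and the bound $|\xi|\le\rho|L-1|/(1-\eta)$ give
$$\xi\ge\rho\log L+\frac{\rho(1-\rho)(L-1)^2}{2(1+\eta)^2}\ge\rho\log L+\frac{qb}{2a}\xi^2 .$$
Take $r=qe^{-2\eta}b/a$. Then $r\rho\le1$ and $r|\xi|\le2\eta$, so
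$$\mathbb E[e^{-r\xi}]\le1-r\mathbb E[\xi]+\tfrac12e^{2\eta}r^2\mathbb E[\xi^2]\le1-r\rho k .$$
Since $k\le\eta$, we have $|F-1|\le4\eta$. Lemma A.1 applies to $F$ as soon as $\sqrt q\,e^{-\eta}b\ge z_\beta+140\eta$, which (i) ensures.

(ii) The inequality $\log(Le^{-\xi})\le Le^{-\xi}-1$ rearranges to
$$\xi\ge\rho\log L+(1-\rho)g(\xi).$$
For $0<r\le1$ and $x\le M$ we have $g(rx)\le r^2(1+M/2)g(x)$. For $x\le0$ this follows from the power series, and for $x\ge0$ from $g(rx)\le r^2x^2/2$ and (3). With $r=(1-\rho)/(1+M/2)$ we obtain
$$\mathbb E[e^{-r\xi}]=1-r\mathbb E[\xi]+\mathbb E[g(r\xi)]\le1-r\rho k.$$
Finally, $rab/2=ab^2/((a+b)(2+M))\ge\log(1/\beta)$, so Markov's inequality applies. $\square$

The next lemma is the lower bound for arbitrary trials. Its second step uses Lindeberg's replacement method for martingales, as in [19].

**Lemma A.3 (Lower bound).** *Let $P,Q$ be laws and $\xi_w(x,y)\le M$ functions, with $M\ge0$, such that $Q_w\ge e^{-\xi_w}P_w$ for $w=0,1$. Suppose that*
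$$\mathbb E_P\Big[\sum_wp_w(X)\,\xi_w(X,Y_w)\Big]\le k\quad\text{for every measurable }p(\cdot)\in I. \tag{4}$$
*Suppose a trial of size $n$ rejects with probability at most $\alpha$ under $Q$ and at least $1-\beta$ under $P$. Then $s=\sqrt{2nk}$ satisfies the following.*

*(i) $s\ge z_\alpha-2\sqrt{2+M}$.*

*(ii) If $Q_w=e^{-\xi_w}P_w$ and $|\xi_w|\le\eta\le1/4$ for both $w$, then*
$$s\ge z_\alpha+z_\beta-C\eta\Big(z_\beta+\log\frac{2+s}{\eta}\Big).$$

*Proof.* Let $\varphi$ be the rejection indicator and $\Lambda=\sum_i\xi_{W_i}(X_i,Y_i)$. Given the seed, the law of the data is $\prod_iP_{w_i}(dx_i,dy_i)$ times assignment probabilities that do not depend on $P$. Hence
$$\alpha\ge\mathbb E_P[\varphi e^{-\Lambda}]. \tag{5}$$
Steps 1 and 2 take place under $P$ and use only that the power is at least $1/2$.

*Step 1: proof of (i).* Define
$$\ell(x)=\max_{p\in I}\sum_wp_w\mathbb E[\xi_w|X=x],\qquad \ell_2(x)=\max_{p\in I}\sum_wp_w\mathbb E[\xi_w^2|X=x].$$
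Both maxima are attained measurably at endpoints of $I$. So $\mathbb E[\ell]\le k$, and clearly $\ell^2\le\ell_2$. Under any allocation $p(X)$ the mean of $e^{-\xi_W}$ is at most 1, so (3) and (4) give $\mathbb E[\ell_2]\le(2+M)k$.

Condition on all covariates and center each term of $\Lambda$ given the past. This shows that $\Lambda-nk$ is at most $\sum_i(\ell(X_i)-\mathbb E[\ell])$ plus a martingale. These two terms are uncorrelated, and each has variance at most $n(2+M)k$. By Chebyshev's inequality, $\Pr(\Lambda>y)\le1/4$ for $y=s^2/2+2s\sqrt{2+M}$. Then (5) gives $\alpha\ge e^{-y}/4$, whence
$$z_\alpha^2\le2y+2\log4\le\big(s+2\sqrt{2+M}\big)^2.$$

*Step 2: a sharp bound at power $1/2$.* Assume the conditions of (ii) and put $\varepsilon=\eta\log((2+s)/\eta)$. We show that
$$z_\alpha\le s+C\varepsilon. \tag{6}$$
By Step 1 we may assume that $\varepsilon$ is below a small absolute constant.

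Let $\chi$ be the logarithm of the density of the covariate law of $P$ with respect to that of $Q$. Then $e^{-\chi}=\mathbb E[e^{-\xi_w}|X]$ for both $w$, so $|\chi|\le\eta$. Reveal first the covariates and then the pairs $(W_i,Y_i)$, one at a time. This writes $\Lambda=\sum_{j\le2n}D_j$, where
$$D_i=\chi(X_i),\qquad D_{n+i}=\xi_{W_i}(X_i,Y_i)-\chi(X_i).$$
Write $\mathbb E_j$ for expectation given everything before step $j$. We have $|D_j|\le2\eta$ and $\mathbb E_j[e^{-D_j}]=1$. By (3),
$$m_j:=\mathbb E_j[D_j]\in[0,4\eta^2],\qquad \mathbb E_j[D_j^2]=2m_j(1+O(\eta)). \tag{7}$$

Moreover, $\sum_jm_j\le n\mathbb E[\chi]+\sum_i(\ell-\chi)(X_i)$, and the right side has mean at most $s^2/2$. Its summands are IID in $[0,4\eta^2]$, with total variance at most $2\eta^2s^2$. Bernstein's inequality gives
$$\Pr\Big(\sum_jm_j>s_1^2/2\Big)\le\eta,\qquad s_1=s+4\eta\sqrt{\log(1/\eta)}. \tag{8}$$

Let $H(x)=(1-e^{-x})_+$. With $G$ standard normal, put
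$$u(x,v)=\mathbb E\big[H(x+v/2+\sqrt vG)\big]=\Phi\Big(\frac{x+v/2}{\sqrt v}\Big)-e^{-x}\Phi\Big(\frac{x-v/2}{\sqrt v}\Big).$$
Then $2u_v=u_x+u_{xx}$, and $u\ge H$ by Jensen's inequality. Since $H$ is bounded and Lipschitz, differentiating the Gaussian kernel gives $|u_{xx}|,|u_{xxx}|\le C/v$ and $|u_{xxxx}|\le Cv^{-3/2}$. Thus $|u_{vv}|\le C/(\eta v)$ for $v\ge\eta^2$.

Set
$$v_j=\eta^2+s_1^2-2\sum_{i\le j}m_i,\qquad y=z_\alpha\sqrt{v_0}-v_0/2,\qquad x_j=\sum_{i\le j}D_i-y.$$
Let $T$ be the last $j\le2n$ with $v_j\ge\eta^2$. The event $\{j\le T\}$ is known before step $j$. On that event, Taylor expansion about $(x_{j-1},v_j)$ and (7) give
$$\mathbb E_j[u(x_j,v_j)]-u(x_{j-1},v_{j-1})\le m_j(u_x+u_{xx}-2u_v)+C\eta\frac{m_j}{v_j}\le C\eta\log\frac{v_{j-1}}{v_j}.$$
The last inequality uses $v_{j-1}=v_j+2m_j\le9v_j$.

Summing over $j\le T$ and using (8), we get $\mathbb E[H(\Lambda-y)]\le u(-y,v_0)+C\varepsilon$. By (5) and our choice of $y$,
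$$\tfrac12\le\mathbb E[\varphi]\le e^y\alpha+\mathbb E[H(\Lambda-y)]\le\Phi(\sqrt{v_0}-z_\alpha)+C\varepsilon .$$
As $\sqrt{v_0}\le s+C\varepsilon$ and $\varepsilon$ is small, (6) follows.

*Step 3: proof of (ii).* By continuity there is $\gamma\in(0,1)$ such that the trial rejects with probability exactly $1/2$ when subjects are drawn from $R=\gamma P+(1-\gamma)Q$. We apply (6) to the pair $(R,Q)$, and to the pair $(R,P)$ with the complementary test. Both pairs have log-likelihood ratios bounded by $\eta$.

To check (4) for these pairs, use
$$f(x)=(1+x)\log(1+x)-x=x^2\int_0^1\frac{1-r}{1+rx}\,dr .$$
For $-1<x\le2\eta$, the integral shows that $f(\gamma x)\le\gamma^2(1+2(1-\gamma)\eta)f(x)$. Also $f(e^{-\xi}-1)\le(1+C\eta)g(\xi)$ for $|\xi|\le\eta$. For a single observation under any allocation $p(X)\in I$, it follows that
$$\mathrm{KL}(R\|Q)=\mathbb E_Q\big[f(\gamma(e^{\xi}-1))\big]\le\gamma^2(1+2(1-\gamma)\eta)\,k,$$
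$$\mathrm{KL}(R\|P)=\mathbb E_P\big[f((1-\gamma)(e^{-\xi}-1))\big]\le(1-\gamma)^2(1+C\eta)\,k .$$
Thus (6) yields
$$z_\alpha\le s-(1-\eta)(1-\gamma)s+C\varepsilon,\qquad z_\beta\le(1+C\eta)(1-\gamma)s+C\varepsilon .$$
Eliminating $(1-\gamma)s$ proves (ii). $\square$

We now construct the plan for Lemma A.2 and the null law for Lemma A.3. The construction adapts the duality for bounded means [20] and the theory of growth-optimal e-variables [21, 22] to covariates and a choice of design.

Put $\theta=1+t$, $U_1=Y_1$ and $U_0=1-Y_0$, so that the null is $\mathbb E[U_0+U_1]\le\theta$. A *triple* $e=(\pi,\lambda,d)$ consists of an allocation $\pi$, a number $\lambda\ge0$, and functions $d_0,d_1\ge0$ with $d_0+d_1=1-\lambda\theta$. In particular $\lambda\le1/\theta$. Set
$$L_w=\frac{\lambda U_w+d_w(X)}{\pi_w(X)},\qquad L=L_W,\qquad G_P(e)=\mathbb E_P\Big[\sum_w\pi_w\log L_w\Big].$$
Every plan is a triple, with $d_1=\pi_1(1-\lambda t)-\lambda h$. Conversely, every triple with $\lambda>0$ is a plan. A triple with $\lambda=0$ has $G_P\le0$.

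For $0<\delta<1$ let $J=(1-\delta)I+\delta\bar p$ and $\kappa=\delta\min(\bar p,1-\bar p)$, so that $J\subseteq I\cap[\kappa,1-\kappa]$. Let $K_J(P)$ be the supremum of $G_P$ over triples with allocation in $J$.

**Lemma A.4 (Optimal plans).** *$G_P$ is concave, and $(1-\delta)K(P)\le K_J(P)\le K(P)$. For every dominated convex set of laws, some triple with allocation in $J$ has $G_P\ge\inf_{P'}K_J(P')$ for all $P$ in the set. Clipping the score of a plan to $[0,1]$ gives a plan whose value $G_P$ is no smaller, for every $P$.*

*Proof.* The function $(p,x)\mapsto p\log(x/p)$ is concave, hence so is $G_P$. Mixing a triple with weight $\delta$ on the triple $e_0$ with $\pi=\bar p$ and $L\equiv1$ gives the comparison of $K_J$ with $K$.

Take a probability measure dominating the covariate laws. The triples with allocation in $J$ form a closed, bounded, convex subset of $L_2\times\mathbb R\times L_2^2$, which is weakly compact. The integrand of $G_P$ is bounded above. By Fatou's lemma along almost surely convergent subsequences, $G_P$ is upper semicontinuous in norm. Its upper level sets are convex, and hence weakly closed.

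By compactness it suffices to find, for each $k<\inf K_J$ and finitely many laws $P^1,\dots,P^l$ in the set, a triple with $G_{P^j}>k$ for all $j$. Restrict to the convex set of triples with $\inf L>0$. There $G_P$ is finite, and mixing with $e_0$ shows that its supremum is unchanged. If no such triple existed, separation in $\mathbb R^l$ would give probability weights $\omega_j$ with $\sum_j\omega_jG_{P^j}(e)\le k$ for all $e$. Then $K_J(\sum_j\omega_jP^j)\le k$, a contradiction.

For the last claim, fix $\lambda>0$ and $(x,y_0,y_1)$. Nonnegativity of $L$ restricts $h(x)$ to an interval that meets $[0,1]$, so clipping preserves it. The derivative of $\sum_w\pi_w\log L_w$ in $h$ is $\lambda(1/L_0-1/L_1)$. This is nonpositive for $h\ge1$ and nonnegative for $h\le0$. $\square$

**Lemma A.5 (Least favorable null).** *Let a triple attain $K_J(P)$. Then $\mathbb E_P[1/L]\le1$, and there is a null law $Q$ with $Q_w\ge P_w/L_w$ for both $w$. The functions $\xi_w=\log L_w$ satisfy (4) with $k=K_J(P)/(1-\delta)$. If $\inf L>0$, then $Q_w=P_w/L_w$ and $\mathbb E[1/L_0|X]=\mathbb E[1/L_1|X]$.*

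*Proof.* Since $G_P\ge0$ at the optimum, $L>0$ almost surely. Let $L'$ come from another triple with the same $\pi$. Optimality gives $\mathbb E[\log(1-r+rL'/L)]\le0$ for $0<r<1$. Dividing by $r$ and applying Fatou's lemma,
$$\mathbb E[L'/L]\le1. \tag{9}$$
The choice $L'\equiv1$ gives the first claim.

Let
$$q_w(X)=\mathbb E\big[\mathbf 1\{W=w\}/(\pi_wL)\,\big|\,X\big].$$
Take $\lambda'=0$ and let $d'$ select the arm with the larger $q_w$. Then (9) gives $\mathbb E[\max_wq_w]\le1$. Taking $\lambda'=1/\theta$ instead gives $\sum_w\int U_w/L_w\,dP_w\le\theta$.

Put $\bar q=\max_wq_w+1-\mathbb E[\max_wq_w]$. Form $Q_w$ by adding to $P_w/L_w$ a mass at $U_w=0$ with covariate density $\bar q-q_w$, relative to the covariate law of $P$. The $Q_w$ are probability measures with the same covariate law, so we may couple them conditionally independently. The added mass contributes nothing to $\mathbb E_Q[U_0+U_1]$, so $Q$ is a null law.

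Next hold $(\lambda,d)$ fixed and differentiate $G_P$ from $\pi$ toward any $p(\cdot)\in J$. This gives $\mathbb E[\sum_w(p_w-\pi_w)\xi_w]\le0$, so $\mathbb E[\sum_wp_w\xi_w]\le K_J(P)$. For $p(\cdot)\in I$, apply this to $(1-\delta)p+\delta\bar p$. Jensen's inequality and $Q_w\ge e^{-\xi_w}P_w$ give $\mathbb E[\sum_w\bar p_w\xi_w]\ge0$, and (4) follows.

If $\inf L>0$, then $d_0$ and $d_1$ are bounded away from zero. Small negative $r$ is then also feasible when $\lambda'=0$, so (9) is an equality for all such triples. Hence $\mathbb E[\max_wq_w]=\mathbb E[\min_wq_w]=1$. This means that $q_0=q_1=\bar q$ and no mass is added. $\square$

**Lemma A.6 (Size of $\lambda$).** *Let $\Delta_P=\tau(P)-t>0$.*

*(i) A plan with allocation in $J$ and score in $[0,1]$ has $|L-1|\le2\lambda/\kappa$. If also $G_P\ge0$, then $\min(2\lambda/\kappa,1)\le12K(P)/(\kappa\Delta_P)$.*

*(ii) If such a plan attains $K_J(P)$, then $\lambda^2\nu^2\le CK_J(P)/\delta^2$.*

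*(iii) $K(P)\le\Delta_P/\theta$ and $\nu^2K(P)\le C\Delta_P^2$.*

*Proof.* (i) The first claim holds because $|Z-t|<2/\kappa$. Put $\lambda'=\min(\lambda,\kappa/2)$ and $x=\lambda'(Z-t)$. Then $|x|<1$, and $\mathbb E[\log(1+x)]\ge0$ by concavity. On $(-1,1)$,
$$x\le6\log(1+x/2)-2\log(1+x),$$
since the difference vanishes at zero and has derivative $x(1-x)/((1+x)(2+x))$. Taking expectations gives $\lambda'\Delta_P\le6K(P)$.

(ii) We have $\mathbb E[1/L]\le1$ and $L\le C/\delta$. Therefore
$$K_J(P)\ge\mathbb E[g(\log L)]\ge\mathbb E\left[\frac{(L-1)^2}{2\max(1,L)^2}\right]\ge c\,\delta^2\lambda^2\nu^2 .$$

(iii) Every plan has $G_P\le\lambda\Delta_P\le\Delta_P/\theta$. For the second bound take $\delta=1/2$, and combine (ii) with $K_J(P)\le\lambda\Delta_P$ and $K(P)\le2K_J(P)$. $\square$

**Proof of Theorem 2.** Put $z=z_\alpha+z_\beta$, $\zeta=z/z_\beta$ and $\delta=N^{-1/3}$. Then $K/\Delta=\zeta^2/(2N)$. Choose $P^\circ\in\mathcal A$ with $K(P^\circ)\le(1+\delta)K$. Lemma A.4 supplies two plans with allocation in $J$ and score in $[0,1]$.

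- The first has $G_P\ge k_-:=(1-\delta)K$ for all $P\in\mathcal A$. Our trial uses this plan, with $\lambda$ multiplied by $a/\sqrt{2nk_-}$ as in Lemma A.2.
- The second attains $K_J(P^\circ)$. By Lemma A.5 it yields a null law to which Lemma A.3 applies, with $k_+:=(1+\delta)K/(1-\delta)$.

Write $s_\pm=\sqrt{2nk_\pm}$. Since $k_\pm=(1+O(\delta))K$, it suffices to prove two statements for some $\epsilon'\le CN^{-1/3}\log N$: our trial is adequate when $s_-\ge(1+\epsilon')z$, and every adequate trial has $s_+\ge(1-\epsilon')z$. Let
$$\eta=\frac{24K}{\kappa\Delta}=\frac{12\,\zeta^2N^{-2/3}}{\min(\bar p,1-\bar p)} .$$

*Case 1: $\eta\le0.005$.* By Lemma A.6(i) at $P^\circ$, both plans have $|L-1|\le\eta$. Take $a=z_\alpha+35\eta$. By Lemmas A.1 and A.2(i), our trial is adequate when $s_-\ge z+C\eta z_\beta$.

Conversely, consider an adequate trial with $s_+\le z$. The equality case of Lemma A.5 holds, with $|\xi_w|\le2\eta$. We also have $\log((2+z)/\eta)\le C(z_\beta+\log N)$. Lemma A.3(ii) therefore gives $s_+\ge z-C\eta z_\beta\log N$.

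In this case $\zeta\le CN^{1/3}$, so $\eta z_\beta/z=\eta/\zeta\le CN^{-1/3}$. Both statements follow.

*Case 2: $\eta>0.005$.* Now $\zeta\ge cN^{1/3}$. Both plans have $|L-1|\le2/(\theta\kappa)$, so we may take $M\le C\log N$. Let $a=\sqrt{2\log(1/\alpha)}$, which lies in $[z_\alpha,z_\alpha+3]$. For large $N$,
$$\sqrt{2(2+M)\log(1/\beta)}\le Cz_\beta\sqrt{\log N}\le(\zeta-1)z_\beta\le a .$$
By Lemmas A.1 and A.2(ii), our trial is adequate when $s_-\ge z+Cz_\beta\sqrt{\log N}$. By Lemma A.3(i), every adequate trial has $s_+\ge z-Cz_\beta\sqrt{\log N}$. Since $z_\beta/z\le CN^{-1/3}$, both statements follow again. $\square$

**Proof of Theorem 3.** We combine Lemma A.4 with the approach to error exponents of Hoeffding [23] and the conditioning argument of Csiszár [24].

Identify each $P$ with the law of the observed $(X,W,Y)$ under allocation $p$. For an arbitrary law $R$ of $(X,W,Y)$, let $K(R)$ be the supremum of $\mathbb E_R[\log L]$ over triples with $\pi=p$. The compactness and separation arguments of Lemma A.4 do not use the conditional law of $W$. Neither do (9) and the construction of $Q$ in Lemma A.5, once $P_w$ is replaced by $R(\,\cdot\,,W=w)/p_w$. So those conclusions hold for such laws $R$.

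Put $A=\log(1/\alpha)$, $B=\log(1/\beta)$, $\epsilon=A^{-1/4}$, $n=n^*$ and $n'=\lceil(1+\epsilon)n\rceil$. The set
$$\mathcal B=\{R:\ n'\,\mathrm{KL}(R\|P)<B\text{ for some }P\in\mathcal A\}$$
is dominated, and it is convex by joint convexity of KL. We claim that $K(R)\ge A/n'$ on $\mathcal B$.

Suppose instead that $K(R)<A/n'$. Let $L$ attain $K(R)$, and let $Q\ge R/L$ be the associated null law. Under $R$, the sum $\sum_{i\le n}\log L_i$ has mean at most $(1-\epsilon/2)A$. Its variance is at most $CA$, by (3) together with $L\le C$ and $\mathbb E_R[1/L]\le1$.

By (5) and Chebyshev's inequality, an adequate test of size $n$ rejects under $R$ with probability at most
$$\omega=e^{-\epsilon A/4}+\frac{C}{\epsilon^2A}\le CA^{-1/2}.$$
It accepts under each $P\in\mathcal A$ with probability at most $e^{-B}$. Let $H_2$ be the binary entropy. The data-processing inequality and $B\ge1$ give, for $\alpha\le\alpha_0$,
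$$n\,\mathrm{KL}(R\|P)\ge(1-\omega)B-H_2(\omega)\ge B/(1+\epsilon).$$
Thus $R\notin\mathcal B$, which proves the claim.

By Lemma A.4, a single triple has $\mathbb E_R[\log L]\ge A/n'$ throughout $\mathcal B$. Since $\mathcal A\subseteq\mathcal B$, it has $\lambda>0$ and is a plan. Use it in (1) with $n'$ subjects and $a^2/2=A$, which is valid.

Suppose the acceptance event had probability greater than $\beta$ under some $P\in\mathcal A$. Let $R$ be the law of one observation conditional on that event. Superadditivity of KL relative to a product law gives $n'\mathrm{KL}(R\|P)<B$, so $R\in\mathcal B$. But the definition of the event gives $n'\mathbb E_R[\log L]<A$, a contradiction. $\square$

**Proof of Theorem 4.** We may assume that $\delta=(r/\nu^2)^{1/5}\in(0,1/2)$. Take a plan attaining $K_J(P)$ with score in $[0,1]$, and multiply its $\lambda$ by $1-\delta$. By concavity, the new plan has $G_P\ge(1-\delta)^2K(P)$.

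Let $x_w$ be the value of $(1-\delta)\lambda(Z-t)$ in arm $w$. Then $1+x_w\ge\delta$ and $|x_w|\le2\lambda/\pi_w$. The function $f_w=\pi_w\{x_w-\log(1+x_w)\}$ is therefore bounded by $4\lambda^2/(\kappa\delta)$, and so is its Lipschitz constant in $y$. For $P'\in\mathcal A$ we have $\tau(P')\ge\tau(P)$, so
$$G_{P'}=(1-\delta)\lambda(\tau(P')-t)-\sum_w\int f_w\,dP'_w\ge G_P-C\lambda^2r/\delta^2 .$$
By Lemma A.6(ii), the last term is at most $CrK(P)/(\delta^4\nu^2)=C\delta K(P)$. $\square$

**Proof of Theorem 5.** Put $z=z_\alpha+z_\beta$ and fix $\gamma>0$. Here the $O(\cdot)$ terms may depend on $P$, $p$ and $\gamma$, but not on $\alpha$ or $\beta$.

*Upper bound.* Let $\omega(T)=\sup_{y\ge T}y^2/\Psi(y)$ and
$$T=\max\big\{\Delta^{-1/2},\ \omega(\Delta^{-1/2})^{1/2}/\Delta\big\},\qquad t'=t+2B_\Psi\,\omega(T)/T .$$
Then $T\to\infty$, $T\Delta\to0$ and $t'-t=o(\Delta)$. Compute $Z$ after clipping $Y$ and $h$ to $[-T,T]$. Under the moment bound, clipping changes $\mathbb E[Z]$ by at most $t'-t$.

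Set $L=1+\Delta(Z-t')/\hat\nu^2$. It has mean at most 1 under every null law, and $\eta=\sup|L-1|\to0$. Under $P$, $\mathbb E[Z-t']=(1+o(1))\Delta$ and $\mathbb E[(Z-t')^2]\to\nu^2$. Hence, eventually,
$$\mathbb E_P[\log L]=(1+o(1))\frac{\Delta^2}{2\nu^2}\ge k:=\frac{\Delta^2}{2(1+\gamma)\hat\nu^2}.$$
If $n\ge(1+\gamma)^3z^2\nu^2/\Delta^2$, then $\sqrt{2nk}\ge(1+\gamma-o(1))z$. Lemmas A.1 and A.2(i), with $a=z_\alpha+35\eta$, then give an adequate trial.

*Lower bound.* Let $\psi=\mu_1(X)-\mu_0(X)-\tau(P)$ and $\psi_w=(2w-1)(Y_w-\mu_w(X))/p_w$, so that
$$\nu^2=\mathbb E[\psi^2]+\sum_wp_w\mathbb E[\psi_w^2].$$
Approximate $\psi$ in $L_2$ by a bounded $f(X)$ with mean zero. Approximate each $\psi_w$ by a bounded $f_w(X,Y_w)$ with conditional mean zero given $X$. With $r=(1+\gamma)\Delta/\nu^2$, the measures $Q_w=(1-rf)(1-rf_w)P_w$ define a law $Q$ for small $\Delta$. Its effect, and the left side $k$ of (4) for $\xi_w=\log(dP_w/dQ_w)$, are
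$$\tau(Q)=\tau(P)-r\Big\{\mathbb E[f\psi]+\sum_wp_w\mathbb E[f_w\psi_w]\Big\}+O(r^2),$$
$$k=\frac{r^2}{2}\Big\{\mathbb E[f^2]+\sum_wp_w\mathbb E[f_w^2]\Big\}+O(r^3).$$

Both expressions in braces can be made arbitrarily close to $\nu^2$. So, eventually, $\tau(Q)\le t$ and $k\le(1+\gamma)^3\Delta^2/(2\nu^2)$. The law $Q$ also satisfies the moment bound, because its densities tend uniformly to 1. Lemma A.3(ii) with $\eta=O(\Delta)$ gives $\sqrt{2n^*k}\ge(1-o(1))z$. Letting $\gamma\to0$ completes the proof.

Under a constant effect, $h^*=\mu_0+(1-p)\tau(P)$, which is the $L_2$ limit of $m+(1-p)t$. $\square$
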